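\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newcommand{\Diag}[1]{\mathrm{Diag}\left\{#1\right\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\tilde{\beta}}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\et}{\tilde{e}}
\newcommand{\eh}{\hat{e}}

\begin{document}

\title{A Residual Perspective on Algorithmic Leveraging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A large least-squares problem can be made smaller by drawing some of its rows at random.
Ma, Mahoney, and Yu derived the bias and variance of the resulting estimators, conditionally and unconditionally on the data, from a Taylor expansion computed by matrix calculus.

We give a proof of a few lines.
Their first-order formula becomes an exact identity when the residual of the full fit is replaced by the residual of the subsample fit, and this identity is a rearrangement of the normal equations.
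The proof takes no derivative and inverts no random matrix.
It treats the weighted and unweighted estimators together, and it remains valid when the sample loses rank.

The variance formulas as originally printed need two corrections: a covariance term is missing, and a factor $(1-h_{ii})^2$ should be $1-h_{ii}$.
We prove the corrected formulas with no added hypotheses, and we show by example that both corrections are necessary.
\end{abstract}

\section{Introduction}
\label{sxn:intro}

When a regression has too many observations to fit conveniently, one can fit it to a random subset of them.
In \emph{algorithmic leveraging}, the subset is drawn with probabilities determined by the leverage scores of the design matrix~\cite{DMM06}.
Ma, Mahoney, and Yu~\cite{MMY} began the statistical study of this method.
Their main result expands the subsample estimator to first order in the sampling weights and expresses its mean and variance as explicit terms plus remainders.
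They concluded that leverage-based sampling and uniform sampling can each outperform the other.

The obstacle in such an analysis is that the estimator contains the inverse of a random matrix.
In~\cite{MMY}, that inverse is differentiated using vectorization and Kronecker products.
The derivative is then combined with the covariance matrix of a multinomial vector, and both steps are repeated for the unweighted estimator.

In this paper, we do not solve for the estimator at all.
Let $G=(X^TX)^{-1}X^T$, let $W$ be the diagonal matrix of sampling weights, and let $\et=y-X\bt$ be the residual of the subsample estimate $\bt$ on all of the data.
The normal equations say that $GW\et=0$, and so
\[
\bt-\bh_{ols}\;=\;-G\et\;=\;G(W-I)\et .
\]
Substituting this identity into itself gives the Taylor expansion together with its exact remainder.
The linear term is an average of independent vectors, so its variance can be read off.
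This proves Lemmas~1--6 of~\cite{MMY}, subject to the following qualification.

The expansions, the expectation formulas, and the leading terms of the conditional variances come out exactly as stated there.
The variance \emph{equalities} as printed are false, so what we prove is their corrected form.
They omit the covariance between the remainder and the other terms.
The unconditional ones also use $\sigma^2(1-h_{ii})^2$ for the variance of a residual, where $\sigma^2(1-h_{ii})$ is needed.

Section~\ref{sxn:background} fixes notation and describes earlier arguments.
Section~\ref{sxn:theory} states the results, and Section~\ref{sxn:conc} concludes.
Appendix~\ref{sxn:asymptotic} contains a supplementary estimate of the remainder, the counterexamples, and the comparison of the two sampling schemes.
Proofs are in Appendix~\ref{sxn:proofs}, where Sections~\ref{pf:taylor} and~\ref{pf:bv} form the entire proof of the main result.

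\section{Background, Notation, and Related Work}
\label{sxn:background}

We first describe the model and the estimators, and then turn to the literature.

\subsection{Linear Models and Subsampling Estimators}

Let $y=X\beta_0+\epsilon$, where $X$ is a fixed $n\times p$ matrix of rank $p$, $\E[\epsilon]=0$, and $\Var[\epsilon]=\sigma^2I$ with $\sigma>0$.
Normality is not needed.
The leverage scores $h_{ii}$ are the diagonal entries of $H=X(X^TX)^{-1}X^T$.

Draw indices $i_1,\dots,i_r$ from a fixed distribution $\pi$, independently of one another and of $\epsilon$.
We take every $\pi_i>0$.
(A row with zero leverage is a zero row; it affects no estimator and may be discarded.)
Let $k_i$ be the number of times that $i$ is drawn, and put
\[
w_i=\frac{k_i}{r\pi_i},\qquad W=\Diag{w},\qquad \Delta=W-I,\qquad W_0=\Diag{r\pi}.
\]
The estimator $\bt$ minimizes $(y-X\beta)^TAW(y-X\beta)$, for one of two choices of $A$.
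\begin{itemize}
\item \textbf{Weighted estimators: $A=I$.}
These include UNIF ($\pi_i=1/n$), LEV ($\pi_i=h_{ii}/p$), and SLEV ($\pi_i=\alpha h_{ii}/p+(1-\alpha)/n$).
\item \textbf{Unweighted estimators: $A=W_0$.}
Here $AW=\Diag{k}$, so each draw has weight one. The case $\pi_i=h_{ii}/p$ is LEVUNW.
\end{itemize}
If the minimizer is not unique, we follow~\cite{MMY} and take the one of least norm.
In both cases, set
\[
G=(X^TAX)^{-1}X^TA,\qquad P=XG,\qquad \bh=Gy,\qquad \eh=y-X\bh,\qquad \et=y-X\bt .
\]
The matrices $G$ and $P$ are not random and do not depend on $r$.
The definition of $G$ and the normal equations $X^TAW\et=0$ give
\begin{equation}
\label{eqn:facts}
GX=I,\qquad G\eh=0,\qquad GW\et=0 .
\end{equation}

A subscript $w$ on $\E$, $\Var$, or $\Cov$ means that $y$ is held fixed.
All second moments below exist, since $w$ takes finitely many values and $\bt$ is linear in $y$ for each of them.
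Unmarked norms are Euclidean or spectral.

\subsection{Related Work}

There are two familiar alternatives to the calculation in~\cite{MMY}.
One is to differentiate the normal equations implicitly, as in the infinitesimal jackknife~\cite{Jaeckel,Giordano}.
This gives the linear term, but it is a local argument and the remainder must be treated separately.
The other is to write $\bt-\bh_{ols}=(X^TWX)^{-1}X^TW\eh$ and control the random inverse, as in worst-case analyses~\cite{DMM06,DMMS11}.
This requires the sample to preserve rank.
Our argument needs neither the derivative nor the inverse.

The closest earlier simplification is by Chi and Ipsen~\cite{CI}.
They use oblique projectors to give exact moment formulas for arbitrary sketches, including those that lose rank.
Their formulas leave expectations of random projectors unevaluated, and so they do not yield the explicit dependence on $\pi$ found in~\cite{MMY}.
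Zhu, Ma, Mahoney, and Yu~\cite{ZMMY} and Ma et al.~\cite{MZXMM} recover explicit variances as covariances of normal limits.
The correct factor $1-h_{ii}$ already appears in Eqn.~(16) of~\cite{ZMMY}.
Niu, Garg, Derezi\'nski, and Liao~\cite{NGDL} prove non-asymptotic bias and variance bounds conditional on an event of high probability.
Those bounds track the dimension and go beyond~\cite{MMY}; we do not reprove them.

Our ingredients are classical.
When one weight is zero and the others are one, our identity is the case-deletion formula of regression diagnostics~\cite{CW82}.
The variance of the linear term is that of a Hansen--Hurwitz estimator~\cite{HH43}, an analogy also noted in~\cite{ZMMY}.
Our contribution is to apply the deletion formula with arbitrary weights, keeping the unknown residual in it, and to observe that this suffices.

\section{Bias and Variance Analysis via Residuals}
\label{sxn:theory}

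This section has three parts.
\begin{itemize}
\item Section~\ref{sxn:general} states the expansion and the moment formulas for all of the estimators at once.
\item Section~\ref{sxn:weighted} writes them out for $A=I$, which corresponds to Lemmas~1--4 of~\cite{MMY}.
\item Section~\ref{sxn:unweighted} writes them out for $A=W_0$, which corresponds to Lemmas~5 and~6 of~\cite{MMY}.
\end{itemize}

\subsection{General Sampling Estimators}
\label{sxn:general}

The first lemma is deterministic. It is proved in Section~\ref{pf:taylor}.

\begin{lemma}
\label{lem:taylor}
For every nonnegative weight vector $w$, we have $\bt=\bh+L+R$, where
\[
L=G\,\Diag{\eh}(w-\one),\qquad R=-G\Delta P\Delta\et .
\]
As $w\to\one$, we have $R=O(\|w-\one\|^2)$.
Thus $\bh+L$ is the first-order Taylor polynomial of $\bt$ at $w=\one$, and $R$ is the Taylor remainder.
\end{lemma}

The second lemma gives the moments. It is proved in Section~\ref{pf:bv}.

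\begin{lemma}
\label{lem:bv}
Let $m_i$ be the $i^{th}$ diagonal entry of $(I-P)(I-P)^T$. For every $r\ge1$,
\begin{align*}
\E_w[\bt]&=\bh+\E_w[R],&
\Var_w[\bt]&=\frac1r\,G\,\Diag{\frac{\eh_i^2}{\pi_i}}G^T+\Var_w[R]+C_w,\\
\E[\bt]&=\beta_0+\E[R],&
\Var[\bt]&=\sigma^2GG^T+\frac{\sigma^2}{r}\,G\,\Diag{\frac{m_i}{\pi_i}}G^T+\Var[R]+C,
\end{align*}
where $C_w=\Cov_w[L,R]+\Cov_w[R,L]$ and $C=\Cov[\bh+L,R]+\Cov[R,\bh+L]$.
\end{lemma}

\noindent\textbf{Remark.}
The terms $C_w$ and $C$ are absent from~\cite{MMY}. Example~2 in Section~\ref{sxn:toy} shows that they cannot be dropped, even when rank is always preserved.

\medskip
\noindent\textbf{Remark.}
The moments of $R$ are not estimated in~\cite{MMY}. Lemma~\ref{lem:remainder} supplies estimates, but the two lemmas above do not depend on it.

\subsection{Weighted Estimators: UNIF, LEV, and SLEV}
\label{sxn:weighted}

Take $A=I$ and write $M=X^TX$.
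Then $G=M^{-1}X^T$ and $\bh=\bh_{ols}$.
Also $m_i=1-h_{ii}$, because $I-P=I-H$ is symmetric and idempotent.
The expansion and the variances read
\begin{align*}
\bt&=\bh_{ols}+M^{-1}X^T\Diag{\eh}(w-\one)+R,\\
\Var_w[\bt]&=M^{-1}X^T\Diag{\frac{\eh_i^2}{r\pi_i}}XM^{-1}+\Var_w[R]+C_w,\\
\Var[\bt]&=\sigma^2M^{-1}+\sigma^2M^{-1}X^T\Diag{\frac{1-h_{ii}}{r\pi_i}}XM^{-1}+\Var[R]+C.
\end{align*}
The factor $1/(r\pi_i)$ equals $p/(rh_{ii})$ for LEV and $n/r$ for UNIF.

\medskip
\noindent\textbf{Remark.}
Relative to UNIF, LEV therefore reduces the contribution of rows with $h_{ii}>p/n$ and increases that of rows with $h_{ii}<p/n$.
Example~3 shows that either effect can prevail in the actual variances, remainders included.

\subsection{The Unweighted Estimator: LEVUNW}
\label{sxn:unweighted}

Take $A=W_0$ and write $M_0=X^TW_0X$.
Then $G=M_0^{-1}X^TW_0$, so $\bh$ is the full-sample weighted estimate $\bh_{wls}$, and $\eh$ is its residual.
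Since $W_0(w-\one)=k-r\pi$, the same lemmas read
\begin{align*}
\bt&=\bh_{wls}+M_0^{-1}X^T\Diag{\eh}(k-r\pi)+R,\\
\Var_w[\bt]&=M_0^{-1}X^T\Diag{r\pi_i\eh_i^2}XM_0^{-1}+\Var_w[R]+C_w,\\
\Var[\bt]&=\sigma^2M_0^{-1}X^T\bigl(W_0^2+\Diag{r\pi_im_i}\bigr)XM_0^{-1}+\Var[R]+C.
\end{align*}
Up to the mean of $R$, this estimator is centered at $\bh_{wls}$ conditionally and at $\beta_0$ unconditionally.

\medskip
\noindent\textbf{Remark.}
For both choices of $A$, we have $m_i=(1-P_{ii})^2+\sum_{j\ne i}P_{ij}^2$.
The formulas in~\cite{MMY} contain only the first summand, and Example~1 shows that the second is needed.

\section{Discussion and Conclusion}
\label{sxn:conc}

The bias and variance formulas for algorithmic leveraging follow from the normal equations and the variance of an average.
Keeping the subsample residual in the formula removes the matrix calculus, the rank condition, and the need for a second argument for LEVUNW.
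It also makes the remainder explicit.

The supplementary moment estimates below hold for fixed $X$ as $r$ grows, with constants that depend on $X$ and $\pi$.
For the regime $r\ll n$, Lemmas~\ref{lem:taylor} and~\ref{lem:bv} remain exact, but we bound the remainder only in probability and only for the weighted estimators.
See~\cite{NGDL} for finer results in that regime.

\appendix

\section{Asymptotics of the Remainder and Toy Data}
\label{sxn:asymptotic}

Nothing in this appendix is used in the proofs of Lemmas~\ref{lem:taylor} and~\ref{lem:bv}.

\subsection{The Size of the Remainder}

The next lemma is proved in Section~\ref{pf:remainder}. Its expectations range over all samples, including singular ones.

\begin{lemma}
\label{lem:remainder}
As $r\to\infty$, with constants depending only on $X$ and $\pi$,
\[
\E_w[R]=-\frac1r\,G\,\Diag{P_{ii}/\pi_i}\eh+O(r^{-2}\|y\|),
\]
and both $\Var_w[R]$ and $C_w$ are $O(r^{-2}\|y\|^2)$.
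With $\beta_0$ and $\sigma$ also fixed, $\E[R]$ and $\Var[R]$ are $O(r^{-2})$, and
\[
C=-\frac{\sigma^2}{r}(B+B^T)+O(r^{-2}),\qquad B=G\,\Diag{P_{ii}/\pi_i}(I-P)G^T .
\]
For the weighted estimators, $B=0$.
\end{lemma}

\noindent\textbf{Remark.}
For LEV, $P_{ii}/\pi_i=p$, so the conditional bias of order $1/r$ vanishes because $G\eh=0$.
This agrees with the finding of~\cite{NGDL} that exact leverage sampling needs no debiasing.

\medskip
\noindent\textbf{Remark.}
For $A=I$, the standard second-moment estimate for sampled matrix products (as used in~\cite{DMM06}) gives a bound free of $n$.
Lemma~\ref{lem:taylor} and Eqn.~(\ref{eqn:key}) below show that $XR=-(H\Delta H)X(\bt-\bh)$.
The matrix $HWH$ is an average of $r$ independent matrices with mean $H$, each having Frobenius norm $h_{ii}/\pi_i$ when row $i$ is drawn.
Hence $\E\|H\Delta H\|_F^2=(\sum_ih_{ii}^2/\pi_i-p)/r$.
If $\pi_i\ge\gamma h_{ii}/p$ for all $i$, Markov's inequality gives, for $t>0$,
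\[
\mathbf{Pr}\bigl[\|XR\|>t\,\|X(\bt-\bh)\|\bigr]\le\frac{p^2}{\gamma rt^2}.
\]

\subsection{Toy Data}
\label{sxn:toy}

\begin{itemize}
\item \textbf{Example 1: The residual variance.}
Let $X=\one$ and $n\ge2$.
UNIF, LEV, SLEV, and LEVUNW all equal $r^{-1}\sum_ty_{i_t}$.
This is $\bh+L$, so $R=0$.
A direct calculation gives
\[
\Var[\bt]=\frac{\sigma^2}{r^2}\sum_{s,t}\mathbf{Pr}[i_s=i_t]=\sigma^2\Bigl(\frac1n+\frac{1-1/n}{r}\Bigr),
\]
in agreement with Lemma~\ref{lem:bv}.
Lemmas~2, 3, 4, and~6 of~\cite{MMY} give $(1-1/n)^2$ in place of $1-1/n$.

\item \textbf{Example 2: The covariance terms.}
Let $X=(1,1)^T$, $A=I$, $\pi=(1/10,9/10)$, and $r=2$.
Then $\bt$ is a convex combination of $y_1$ and $y_2$, with coefficients independent of $y$.
For $y=(1,-1)^T$ we therefore have $\Var_w[\bt]\le1$, whereas the first term of the conditional variance in Lemma~\ref{lem:bv} is $25/18$.
Since $\Var_w[R]\ge0$, it follows that $C_w<0$.
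Likewise $\Var[\bt]\le\sigma^2$, whereas the first two terms of the unconditional variance sum to $43\sigma^2/36$. Thus $C<0$.

\item \textbf{Example 3: Neither LEV nor UNIF dominates.}
Let $X$ have $n_1=2$ rows equal to $(1,0)$ and $n_2=6$ rows equal to $(0,1)$.
The probabilities $(q_1,q_2)$ of drawing from the two groups are $(1/2,1/2)$ for LEV and $(1/4,3/4)$ for UNIF.
Let $s_j^2$ be the average of $\eh_i^2$ over group $j$, and consider $y$ for which both averages are positive.
By Lemmas~\ref{lem:bv} and~\ref{lem:remainder},
\[
\Var_w[\bt_j]=\frac{s_j^2}{rq_j}+O(r^{-2}),\qquad
\Var[\bt_j]=\frac{\sigma^2}{n_j}+\frac{\sigma^2(1-1/n_j)}{rq_j}+O(r^{-2}),
\]
and the squared biases are $O(r^{-2})$.
So for large $r$, LEV is strictly better for the first coefficient and UNIF for the second.
This holds for variance and for mean squared error, both conditionally and unconditionally.

The prediction error $\E\|X(\bt-\beta_0)\|^2$ can also favor either method.
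In this design, the coefficient of $\sigma^2/r$ is $\sum_j(n_j-1)/q_j$, which is $12$ for LEV and $32/3$ for UNIF.
For $X=(1,0)^T$, on the other hand, the error is $\sigma^2$ for LEV and $(1-2^{-r})\sigma^2+2^{-r}\beta_0^2$ for UNIF, so LEV is better whenever $|\beta_0|>\sigma$.

\item \textbf{Example 4: For LEVUNW, $C$ can have order $1/r$.}
Let $X=(1,2)^T$, so that $\pi=(1/5,4/5)$ and $G=(1,8)/17$.
Then $(m_1,m_2)=(320,5)/17^2$ and $B=720/17^4$.
The second term of $\Var[\bt]$ in Lemma~\ref{lem:bv} is $2000\sigma^2/(17^4r)$, while $C=-1440\sigma^2/(17^4r)+O(r^{-2})$.
\end{itemize}

\section{Proofs}
\label{sxn:proofs}

\subsection{Proof of Lemma~\ref{lem:taylor}}
\label{pf:taylor}

By Eqn.~(\ref{eqn:facts}),
\begin{equation}
\label{eqn:key}
\bt-\bh=-G\et=G\Delta\et .
\end{equation}
Multiplying by $X$ gives
\begin{equation}
\label{eqn:res}
\et=\eh-P\Delta\et .
\end{equation}
Substituting (\ref{eqn:res}) into (\ref{eqn:key}) gives $\bt-\bh=G\Delta\eh-G\Delta P\Delta\et=L+R$.
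Once $\|P\Delta\|\le1/2$, Eqn.~(\ref{eqn:res}) implies $\|\et\|\le2\|\eh\|$, and so $\|R\|\le2\|G\|\|P\|\|\eh\|\,\|w-\one\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:bv}}
\label{pf:bv}

Let $g_i$ be the $i^{th}$ column of $G$. Since $G\eh=0$,
\[
L=GW\eh=\frac1r\sum_{t=1}^r\frac{\eh_{i_t}}{\pi_{i_t}}\,g_{i_t}.
\]
Given $y$, the summands are independent, with mean $G\eh=0$ and second moment $\sum_i(\eh_i^2/\pi_i)g_ig_i^T$. Hence
\[
\E_w[L]=0,\qquad \Var_w[L]=\frac1r\,G\,\Diag{\eh_i^2/\pi_i}G^T .
\]
Next, $\bh=\beta_0+G\epsilon$ and $\eh=(I-P)\epsilon$, so $\E[\eh_i^2]=\sigma^2m_i$.
The laws of total expectation and total variance give
\[
\E[\bh+L]=\beta_0,\qquad
\Var[\bh+L]=\sigma^2GG^T+\frac{\sigma^2}{r}\,G\,\Diag{m_i/\pi_i}G^T .
\]
The four formulas are now the mean and variance of the sum $\bt=(\bh+L)+R$. \qed

\subsection{Proof of Lemma~\ref{lem:remainder}}
\label{pf:remainder}

We first show that $\|\et\|\le K\|y\|$ for all $w\ge0$, where $K$ depends only on $X$.
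For positive weights this is a known theorem of Dikin, Stewart, and Todd; see~\cite{Stewart,Todd}.
We adapt a sign argument from that literature to allow zero weights.

For each pattern in $\{-,0,+\}^n$ that occurs as the signs of a vector in $\ker X^T$, fix one such vector.
The vector $AW\et$ lies in $\ker X^T$; let $z$ be the fixed vector with the same signs. Then
\[
\sum_i|z_i||\et_i|=z^T\et=z^Ty\le\|z\|\|y\| .
\]
Let $S=\{i:w_i>0\}$.
For $i\in S$, either $\et_i=0$, or $z_i\ne0$ and $|\et_i|\le\|z\|\|y\|/|z_i|$.
The least-norm minimizer lies in the row space of the submatrix $X_S$, so $\bt=X_S^{+}(y_S-\et_S)$, where $X_S^+$ is the Moore--Penrose inverse.
There are finitely many choices of $z$ and $S$, and the bound follows.

Next, $\Delta$ is the average of $r$ independent, bounded, centered matrices.
Each equals $u_iu_i^T/\pi_i-I$ with probability $\pi_i$, where $u_i$ is the $i^{th}$ coordinate vector. Thus
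\[
\E[\Delta P\Delta]=\frac1r\bigl(\Diag{P_{ii}/\pi_i}-P\bigr).
\]
Expand a product of three or four entries of $\Delta$ as a sum over draws.
A term has mean zero if some draw occurs in it exactly once.
This leaves $r$ terms of size $O(r^{-3})$ in the first case, and $O(r^2)$ terms of size $O(r^{-4})$ in the second.
So every such product has mean $O(r^{-2})$, and in particular $\E\|\Delta\|^4=O(r^{-2})$.

Repeated use of Eqn.~(\ref{eqn:res}) gives three forms of the remainder:
\begin{align*}
R&=-G\Delta P\Delta\et\\
&=-G\Delta P\Delta\eh+G\Delta(P\Delta)^2\et\\
&=-G\Delta P\Delta\eh+G\Delta(P\Delta)^2\eh-G\Delta(P\Delta)^3\et .
\end{align*}
The first gives $\E_w\|R\|^2=O(r^{-2}\|y\|^2)$.
By the second, $RL^T$ is a homogeneous cubic in the entries of $\Delta$, with coefficients $O(\|y\|^2)$, plus a term that is $O(\|\Delta\|^4\|y\|^2)$.
Hence $\E_w[RL^T]=O(r^{-2}\|y\|^2)$.
The third, together with $P\eh=0$, gives the formula for $\E_w[R]$.
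This proves the conditional claims.

Finally, average over $y$.
Since $\E[\eh]=0$ and $\E\|y\|^2<\infty$, the quantities $\E[R]$, $\Var[R]$, and $\Cov[R,L]$ are all $O(r^{-2})$.
Since $\Cov[\eh,\bh]=\sigma^2(I-P)G^T$,
\[
\Cov[R,\bh]=\Cov\bigl[\E_w[R],\bh\bigr]=-\frac{\sigma^2}{r}B+O(r^{-2}),
\]
which gives the formula for $C$.
If $A=I$, then $(I-P)G^T=(I-H)X(X^TX)^{-1}=0$, so $B=0$. \qed

\end{document}
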